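# TWICE EPI-DIFFERENTIABILITY OF CONVEX INTEGRAL FUNCTIONALS OF THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a finite convex function on $\mathbb R^n$, $n\ge2$, and let $C_f(u)=\int_\Omega f(\nabla u)\,dx$, with $u$ scalar and with variations in $H^1_0(\Omega)$. We determine the integrands for which, at every Lipschitz $u$, twice differentiability of $f$ along $\nabla u$ implies twice Mosco epi-differentiability of $C_f$. The criterion is a locally uniform bound on the approximate second-order subdifferentials of $f$. It amounts to a Muckenhoupt $A_1$ condition and excludes every nondifferentiable integrand. When it holds, the one-variable formulas of Moussaoui and Seeger remain valid at such $u$. At a smooth $u$ with invertible Hessian, we show that the second derivative formula holds for all finite convex integrands and all Lipschitz directions if and only if the Hessian is definite. As applications, the solution maps $H^{-1}\to H^1_0$ of Mosolov's problem and of the elastoplastic torsion problem are not everywhere directionally differentiable.

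*Mathematics Subject Classification.* Primary 49J52; Secondary 49J40, 49J45.

*Key words and phrases.* Convex integral functional, second-order subdifferential, Mosco convergence, Muckenhoupt weight, gradient constraint.

## 1. INTRODUCTION

The second-order behaviour of a convex integral functional
$$I_f(v)=\int_\Omega f(v(x))\,dx$$
on a Lebesgue space is well understood. Do [Do] proved that second epi-derivatives pass under the integral sign, with no domination hypothesis. Moussaoui and Seeger [MS] extended this rule and computed the second-order subdifferential of $I_f$. Related results are due to Levy [Le], Noll [No], and Loewen and Zheng [LZ].

In the calculus of variations, $v$ is a gradient, and the functional of interest is
$$C_f(u):=\int_\Omega f(\nabla u(x))\,dx .$$
For $\sigma\in\partial f(\nabla u)$ and $y=-\operatorname{div}\sigma$, one expects
$$C_f''(u,y;h)=\int_\Omega f''(\nabla u,\sigma;\nabla h)\,dx. \tag{1.1}$$
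On an interval with free endpoints, this is [MS, Proposition 4.1]. The proof rests on the fact that every integrable function is a derivative, so it does not apply in several variables.

Existence of the left-hand side of (1.1) is equivalent to directional differentiability of the solution of the associated variational inequality with respect to the load [Do, CW]. For the obstacle problem, such differentiability holds at every load in $H^{-1}$, by the work of Mignot [Mi] and Haraux [Ha]. For nonsmooth terms depending on $\nabla u$, the published results known to us are sufficient conditions, bearing on particular integrands or on the structure of the solution; see Christof [Ch].

We give a necessary and sufficient condition on a finite convex $f$. Let $n\ge2$, and consider the Lipschitz functions $u$ such that $f$ is twice differentiable at $\nabla u(x)$ for a.e. $x$. The second derivative of $C_f$ exists at all these functions if and only if
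$$\partial^2_{[t]}f(\xi)\subset c\,[\partial^2f(\xi)+B]\qquad(0<t\le1) \tag{1.2}$$
at all points of twice differentiability, with $c$ locally bounded. In that case (1.1) holds. Here $B$ is the closed unit ball and $\partial^2_{[t]}f$ is the approximate second-order subdifferential studied in [MS]. Thus convergence of these sets suffices in one variable, while a uniform bound on them is required in several.

Our counterexamples combine three known devices: thin, highly conducting layers [PS], widely separated scales as in Shapiro's nondifferentiable projection [Sh], and the pyramid construction for differential inclusions [Ce]. The integrand is given, so the layers have to be produced by the base point $u$. Christof and Meyer [CM] found surface terms of a different origin in the second derivative of $\int|u|$.

Section 2 studies condition (1.2), and Section 3 proves the characterization. Section 4 fixes a smooth $u$ and lets the integrand vary. Section 5 contains the applications to variational inequalities.

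## 2. SECOND-ORDER DOMINATION OF CONVEX FUNCTIONS

Let $F$ be a proper convex lower-semicontinuous function on a Hilbert space, and let $y\in\partial F(x)$. Set
$$\delta_t^2F(x,y;h):=\frac2{t^2}\,[F(x+th)-F(x)-t\langle y,h\rangle]\ge0,$$
$$F''_-(x,y;h):=\inf_{t_k\to0^+}\ \inf_{h_k\rightharpoonup h}\ \liminf_k\delta^2_{t_k}F(x,y;h_k),$$
$$F''_+(x,y;h):=\sup_{t_k\to0^+}\ \inf_{h_k\to h}\ \limsup_k\delta^2_{t_k}F(x,y;h_k).$$
One has $F''_-\le F''_+$, and $F''_+$ is strongly lower-semicontinuous in $h$. The *Mosco limit* $F''(x,y;\cdot)$ exists precisely when the two functions coincide. Its square root is then the support function of a closed convex set $\partial^2F(x,y)$, the *second-order subdifferential*. By [MS, Theorem 2.1], this set is the Mosco limit of
$$\partial^2_{[t]}F(x,y):=t^{-1}[\partial_{t^2/2}F(x)-y],$$
where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential. We omit $y$ at points of differentiability.

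For the rest of this section, $f:\mathbb R^n\to\mathbb R$ is convex. As in [MS], $f$ is *second-order regular* at $\xi$ relative to $\sigma$ if $f''(\xi,\sigma;\cdot)$ exists and is also the pointwise limit of the quotients.

Let $\mathcal A_f$ be the set of points where $f$ is twice differentiable, in the sense of having a second-order Taylor expansion. It has full measure by Alexandrov's theorem. At $\xi\in\mathcal A_f$, the function $f$ is second-order regular and $\partial^2f(\xi)=[\nabla^2f(\xi)]^{1/2}B$. For such $\xi$ we write
$$R_\xi(\zeta):=f(\xi+\zeta)-f(\xi)-\langle\nabla f(\xi),\zeta\rangle,\qquad |\zeta|_\xi^2:=|\zeta|^2+\langle\nabla^2f(\xi)\zeta,\zeta\rangle .$$

**Definition 2.1.** The function $f$ is *second-order dominated* if for each $\rho>0$ there is $c$ such that (1.2) holds for all $\xi\in\mathcal A_f\cap\rho B$.

**Proposition 2.1.** *The function $f$ is second-order dominated if and only if for each $\rho>0$ there is $c$ such that*
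$$R_\xi(\zeta)\le c\,|\zeta|_\xi^2\quad\text{for all }\xi\in\mathcal A_f\cap\rho B,\ \zeta\in B. \tag{2.1}$$

*Proof.* The support function of $\partial^2f(\xi)+B$ lies between $|\cdot|_\xi$ and $\sqrt2\,|\cdot|_\xi$. By [Ro, Section 23], that of $\partial^2_{[t]}f(\xi)$ is
$$\zeta\mapsto\inf_{\lambda>0}\frac{R_\xi(\lambda\zeta)+t^2/2}{\lambda t}. \tag{2.2}$$
If (2.1) holds and $|\zeta|_\xi=1$, the choice $\lambda=t$ bounds (2.2) by $c+\frac12$.

Conversely, suppose that (2.2) is at most $c|\zeta|_\xi$ for $t\le1$. Given $\zeta\in B\setminus\{0\}$, put $t=4c|\zeta|_\xi$. If $t\le1$, some $\lambda$ satisfies $R_\xi(\lambda\zeta)+t^2/2\le\lambda t^2/2$. Then $\lambda\ge1$, and
$$R_\xi(\zeta)\le R_\xi(\lambda\zeta)/\lambda\le t^2/2.$$
If $t>1$, then $R_\xi(\zeta)\le2Lt^2$, where $L$ is a Lipschitz constant of $f$ on $(\rho+1)B$. Both cases give (2.1). $\square$

The gradient of $u$ may take its values outside $\mathcal A_f$. We therefore need a version of (2.1) that holds at every point.

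**Proposition 2.2.** *Let $f$ be second-order dominated. Then $f$ is differentiable and $\nabla f$ is locally Hölder continuous. Moreover, for each $\rho$ there is $c$ such that*
$$\delta^2_tf(\xi;v)\le c\Big[|v|^2+\liminf_{r\to0^+}\delta_r^2f(\xi;v)\Big]\quad\text{whenever }|\xi|\le\rho,\ t|v|\le1. \tag{2.3}$$

*Proof.* We use (2.1) on $(\rho+1)B$. Fix a unit vector $v$. Almost every line $\xi_0+\mathbb Rv$ has almost all its points in $\mathcal A_f$. On such a line, set $\varphi(s)=f(\xi_0+sv)+s^2/2$. The absolutely continuous part of the measure $m=\varphi''$ has density $\omega(s)=|v|^2_{\xi_0+sv}$. Since
$$r\,m([s-r,s+r])\le\varphi(s+2r)+\varphi(s-2r)-2\varphi(s),$$
inequality (2.1) gives
$$m([s-r,s+r])\le c_1r\,\omega(s)\qquad(0<r\le\tfrac12) \tag{2.4}$$
for a.e. $s$ with $|\xi_0+sv|\le\rho+1$.

Let $I_r=[a-r,a+r]$, where $|\xi_0+av|\le\rho$ and $r\le\frac16$. Apply (2.4) with radius $3r$, and integrate over $s\in\,]a+r,a+2r[$. This yields $m(I_r)\le3c_1m(I_{2r}\setminus I_r)$, that is,
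$$m(I_r)\le\frac{3c_1}{1+3c_1}\,m(I_{2r}).$$
Since $f$ is locally Lipschitz, iteration gives $m(I_r)\le c_2r^\alpha$, with $c_2$ and $\alpha>0$ independent of the line and of $v$. By continuity,
$$f(\xi+\zeta)+f(\xi-\zeta)-2f(\xi)\le c_2|\zeta|^{1+\alpha}$$
for all $\xi\in\rho B$ and $|\zeta|\le\frac16$. For a convex function, this implies differentiability with a locally Hölder gradient.

Now fix $\xi\in\rho B$, $v\ne0$, and a small $r>0$. There are points $\xi'$ arbitrarily close to $\xi$ such that almost all of the segment $[\xi',\xi'+rv]$ lies in $\mathcal A_f$. For them,
$$\int_0^12(1-\theta)\langle\nabla^2f(\xi'+\theta rv)v,v\rangle\,d\theta\le\delta_r^2f(\xi';v).$$
Hence some $\xi''\in\mathcal A_f$ on the segment satisfies $\langle\nabla^2f(\xi'')v,v\rangle\le\delta_r^2f(\xi';v)$. By (2.1),
$$\delta_t^2f(\xi'';v)\le2c\,[\,|v|^2+\delta_r^2f(\xi';v)\,].$$
Let $\xi'\to\xi$ and then $r\to0^+$. Continuity of $\nabla f$ gives (2.3). $\square$

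*Remark 2.1.* Inequality (2.4) is Muckenhoupt's $A_1$ condition [Mu] for the second derivative of $f+\frac12|\cdot|^2$ along lines. Conversely, if it holds on almost every line in each direction, with locally uniform constants, then (2.1) holds for a.e. $\xi$. The preceding proof uses no more than this, and (2.3) gives back (2.1) on all of $\mathcal A_f$. The two conditions are therefore equivalent.

**Example 2.1.** (a) A convex function with locally Lipschitz gradient is second-order dominated. So is $|\xi|^q$ for $1<q<2$, because
$$R_\xi(\zeta)\le c|\xi|^{q-2}|\zeta|^2\quad\text{and}\quad\nabla^2f(\xi)\ge q(q-1)|\xi|^{q-2}I.$$
This function is also second-order regular everywhere.

(b) The function $[(|\xi|-1)^+]^q$, $1<q<2$, has the same Hölder regularity as $|\xi|^q$, but it is not dominated. Inequality (2.1) fails for $\xi=(1-r)e_1$ and $\zeta=2re_1$ as $r\to0^+$.

(c) Let $0\ne\beta\in C_c^\infty(]0,1[)$ be nonnegative, and let $\varphi''(s)=\sum_{k\ge1}k\,\beta(4^k(s-2^{-k}))$. Then $f(\xi)=\varphi(\xi_1)$ is twice differentiable everywhere. However, (2.1) fails for $\xi=2^{-k}e_1$ and $\zeta=2\cdot4^{-k}e_1$ as $k\to\infty$.

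## 3. CONVEX INTEGRAL FUNCTIONALS OF THE GRADIENT

From now on, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $n\ge2$, and $X=H^1_0(\Omega)$. Let $u\in H^1(\Omega)$ and $\sigma\in L^2(\Omega;\mathbb R^n)$ satisfy $\sigma\in\partial f(\nabla u)$ a.e. Then $y=-\operatorname{div}\sigma$ is a subgradient at $0$ of $h\in X\mapsto C_f(u+h)$. All derivatives of $C_f$ at $u$ refer to this function on $X$. Its second-order quotient is
$$\Delta_t(h):=\int_\Omega\delta_t^2f(\nabla u,\sigma;\nabla h)\,dx.$$
When $f''(\nabla u,\sigma;\cdot)$ exists a.e., we put
$$Q(h):=\int_\Omega f''(\nabla u,\sigma;\nabla h)\,dx .$$
Both integrals make sense for all $h\in H^1(\Omega)$.

We shall use three known facts. The first is the lower half of Do's rule.

**Lemma 3.1** ([Do, Theorem 5.5], [MS, Theorem 3.1]). *Suppose that $f''(\nabla u,\sigma;\cdot)$ exists a.e. If $t_k\to0^+$ and $h_k\rightharpoonup h$ in $H^1(\Omega)$, then, for every measurable $G\subset\Omega$,*
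$$\liminf_k\int_G\delta^2_{t_k}f(\nabla u,\sigma;\nabla h_k)\,dx\ge\int_Gf''(\nabla u,\sigma;\nabla h)\,dx.$$

The second is Lipschitz truncation. It follows from [DMS, Theorem 2.3] and the square integrability of the maximal functions of $h$ and $\nabla h$.

**Lemma 3.2.** *For each $h\in X$ there are $h_t\in X$ such that $|\nabla h_t|\le1/t$ and, as $t\to0^+$, one has $|\{h_t\ne h\}|=o(t^2)$ and $h_t\to h$ in $X$.*

**Lemma 3.3** (cf. [Ce]). *Let $\tilde u\in X$ be Lipschitz, and locally affine on an open set $G\subset\Omega$. Suppose that $\nabla\tilde u(G)$ lies in the interior of a simplex with vertices $\eta_0,\dots,\eta_n$. Then there is a Lipschitz $u\in X$, equal to $\tilde u$ outside $G$, such that $\nabla u\in\{\eta_0,\dots,\eta_n\}$ a.e. in $G$.*

*Proof.* On a component of $G$ where $\nabla\tilde u=\xi$, consider
$$\pi(x)=[1+\min_i\langle\eta_i-\xi,x\rangle]^+.$$
Its support is a compact polytope. By Vitali's theorem, the component is covered, up to a null set, by disjoint supports of functions $r\pi((\cdot-a)/r)$ contained in it. Add all these functions to $\tilde u$. Their gradients are bounded by the diameter of the simplex. $\square$

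We next describe a geometric setting which will be used twice. Our problem is unaffected by translations, orthonormal changes of coordinates, and dilations $u\mapsto\lambda u(\cdot/\lambda)$. Fix $\kappa>0$. For an open box $P$ and a Lipschitz function $\ell$, let $d_P=\operatorname{dist}(\cdot,\mathbb R^n\setminus P)$ and
$$[\ell]_P:=\max\{-\kappa d_P,\min\{\ell,\kappa d_P\}\}.$$
This function vanishes outside $P$. Almost everywhere, its gradient either equals $\nabla\ell$ or belongs to $\kappa B$.

Given $\xi\in\mathbb R^n$, place the origin at the centre of a cube $P_0\Subset\Omega$, and set $u_0=[\langle\xi,\cdot\rangle]_{P_0}$. After a dilation, we may assume that $u_0=\langle\xi,\cdot\rangle$ on $]-4,4[^n\subset P_0$. Fix $h_0\in C_c^\infty(]-4,4[^n)$ equal to $x_1$ on $[-3,3]^n$.

For $k\ge1$, put $a_k=2^{-k}$ and
$$P_k=\,]-2,2[^{n-1}\times\,]\tfrac34a_k,\tfrac54a_k[\,.$$
Choose smooth functions $0\le\chi_k\le1$ with disjoint supports in $]-3,3[^n\cap\{x_n>0\}$, such that $\chi_k=1$ on $P_k$ and $|\nabla\chi_k|\le c2^k$. With $\Sigma=\,]-1,1[^{n-1}$, the *layers* are
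$$L_k:=a_ke_n+O_k(\Sigma\times\,]0,\varepsilon_k[\,).$$
Here $O_k$ is orthogonal, and $\|O_k-I\|+\varepsilon_k\le\gamma4^{-k}$ for a small constant $\gamma$. In particular, $d_{P_k}\ge a_k/8$ on $L_k$.

**Lemma 3.4.** *Let $f$ be proper, convex and lower-semicontinuous. Suppose that, a.e. on $L_k$,*
$$\delta^2_{t_k}f(\nabla u,\sigma;w)\ge\varepsilon_k^{-1}[\,2\langle O_ke_1,w\rangle-1\,]\quad\text{for all }w\in\mathbb R^n. \tag{3.1}$$
*If $h_k\rightharpoonup h$ in $H^1(\Omega)$ and $h$ has trace $x_1$ on $\Sigma\times\{0\}$, then*
$$\liminf_k\int_{L_k}\delta^2_{t_k}f(\nabla u,\sigma;\nabla h_k)\,dx\ge2^{n-1}.$$

*Proof.* The functions $g_k(x)=h_k(a_ke_n+O_kx)$ converge weakly to $h$ in $H^1(]-1,1[^n)$. Their traces on $\Sigma\times\{0\}$ therefore converge weakly to $x_1$. Moreover,
$$\|g_k(\cdot,s)-g_k(\cdot,0)\|_{L^2(\Sigma)}\le c\sqrt s.$$
Take $\chi\in C_c^\infty(\Sigma)$ with $0\le\chi\le1$. The integrand in the statement is nonnegative, so (3.1) bounds its integral from below by
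$$\frac1{\varepsilon_k}\int_{\Sigma\times]0,\varepsilon_k[}\chi\,(2\partial_1g_k-1)\,dx=-\frac2{\varepsilon_k}\int_{\Sigma\times]0,\varepsilon_k[}g_k\,\partial_1\chi\,dx-\int_\Sigma\chi .$$
The right-hand side tends to $-2\int_\Sigma x_1\partial_1\chi-\int_\Sigma\chi=\int_\Sigma\chi$. Let $\chi$ increase to $1$. $\square$

The following construction is the main step. An approximate second-order subgradient that violates (1.2) determines both the direction and the thickness of a layer.

**Proposition 3.1.** *Suppose that the finite convex function $f$ is not second-order dominated. Then there exist a Lipschitz $u\in X$ with $\nabla u\in\mathcal A_f$ a.e., a direction $h\in X$ with $Q(h)<\infty$, and sequences $t_k,t_k'\to0^+$, such that*
$$\liminf_k\Delta_{t_k}(h_k)\ge Q(h)+2^{n-1}\quad\text{whenever }h_k\rightharpoonup h\text{ in }H^1(\Omega), \tag{3.2}$$
$$\limsup_k\Delta_{t'_k}(h^k)\le Q(h)\quad\text{for some }h^k\to h\text{ in }X. \tag{3.3}$$
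*In particular, the Mosco limit $C_f''(u,y;\cdot)$ does not exist.*

*Proof. Step 1: the parameters.* There are a bounded sequence $\xi_k\in\mathcal A_f$, numbers $s_k\in\,]0,1]$, and vectors
$$\tau_k\in\partial^2_{[s_k]}f(\xi_k)\setminus k[\partial^2f(\xi_k)+B].$$
Put $A_k=\nabla^2f(\xi_k)$ and $M_k=|(I+A_k)^{-1/2}\tau_k|$. Since $(I+A_k)^{1/2}B\subset A_k^{1/2}B+B$, we have $|\tau_k|\ge M_k>k$. Define
$$p_k=\frac{\tau_k}{|\tau_k|},\qquad\varepsilon_k=\frac1{|\tau_k|^2},\qquad t_k=\frac{s_k}{|\tau_k|},\qquad w_k=\frac{|\tau_k|}{M_k^2}(I+A_k)^{-1}\tau_k.$$
Then $t_k\to0$ and
$$\langle p_k,w_k\rangle=1,\qquad\varepsilon_k\langle(I+A_k)w_k,w_k\rangle=M_k^{-2}. \tag{3.4}$$
The inclusion $\tau_k\in\partial^2_{[s_k]}f(\xi_k)$ means that $R_{\xi_k}(\zeta)\ge s_k\langle\tau_k,\zeta\rangle-s_k^2/2$ for all $\zeta$. With $\zeta=t_kw$, this becomes
$$\delta^2_{t_k}f(\xi_k;w)\ge\varepsilon_k^{-1}[\,2\langle p_k,w\rangle-1\,]. \tag{3.5}$$

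Since $n\ge2$, we can write $w_k=p_k+b_k\nu_k$, with $\nu_k$ a unit vector orthogonal to $p_k$. By (3.4), $\varepsilon_k(1+b_k^2)\le M_k^{-2}$. Choose an orthogonal $O_k$ with first column $p_k$ and last column $\nu_k$. Passing to a subsequence and changing coordinates, we may assume that $\xi_k\to\xi$ and $O_k\to I$.

We extract a further subsequence, choosing $t_k'>0$ after its $k$th term, so that
$$|\xi_k-\xi|+\|O_k-I\|+M_k^{-1}\le\gamma4^{-k}, \tag{3.6}$$
$$t_k'|w_j|\le k^{-1},\qquad\varepsilon_j\,\big|\delta^2_{t'_k}f(\xi_j;w_j)-\langle A_jw_j,w_j\rangle\big|\le k^{-2}\qquad(j\le k), \tag{3.7}$$
$$\varepsilon_j\le2^{-j}t_k'\qquad(j>k). \tag{3.8}$$

*Step 2: the base point.* Use the geometric setting above with $\kappa=1$, and set
$$\tilde u=u_0+\sum_{k\ge1}[\langle\xi_k-\xi,\cdot\rangle]_{P_k}.$$
This function is Lipschitz, and it is affine near almost every point. If $\gamma$ is small, (3.6) gives $\nabla\tilde u=\xi_k$ on $L_k$.

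Choose $\eta_0,\dots,\eta_n\in\mathcal A_f$ spanning a simplex whose interior contains all values of $\nabla\tilde u$. Apply Lemma 3.3 on the set of points outside $\overline{\bigcup L_k}$ near which $\tilde u$ is affine. We obtain a Lipschitz $u\in X$ such that
$$\nabla u=\xi_k\ \text{ on }L_k,\qquad\nabla u\in\{\eta_0,\dots,\eta_n\}\ \text{ a.e. on }G:=\Omega\setminus\textstyle\bigcup_kL_k.$$

*Step 3: the direction.* Put
$$\phi_k(x)=\chi_k(x)\Big[\langle p_k-e_1,x\rangle+b_k\min\{\varepsilon_k,\langle\nu_k,x-a_ke_n\rangle^+\}\Big].$$
By (3.6),
$$\|\nabla\phi_k\|_{L^2}\le c2^k\big(|p_k-e_1|+\varepsilon_k|b_k|\big)+c\sqrt{\varepsilon_k}\,|b_k|\le c'2^{-k}.$$
Hence $h^k:=h_0+\sum_{j\le k}\phi_j$ converges in $X$ to a function $h$. Its trace on $\Sigma\times\{0\}$ is $x_1$, and $\nabla h=w_k$ on $L_k$. The matrix $\nabla^2f(\nabla u)$ is bounded on $G$, and (3.4) shows that
$$Q(h)=\int_G\langle\nabla^2f(\nabla u)\nabla h,\nabla h\rangle\,dx+2^{n-1}\sum_k\varepsilon_k\langle A_kw_k,w_k\rangle<\infty. \tag{3.9}$$

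*Step 4: the two limits.* Apply Lemma 3.1 on $G\cup L_1\cup\dots\cup L_m$. On $L_k$, $k>m$, apply Lemma 3.4, whose hypothesis is (3.5). Adding the two bounds and letting $m\to\infty$ proves (3.2).

To prove (3.3), split $\Delta_{t_k'}(h^k)$ into three parts.

- On $G$, we have $t_k'\|\nabla h^k\|_\infty\to0$ by (3.7). The Taylor expansions at the finitely many points $\eta_i$ show that this part converges to the first term of (3.9).
- On $L_j$ with $j\le k$, we have $\nabla h^k=w_j$. By (3.7), these layers contribute at most the second term of (3.9) plus $2^{n-1}/k$.
- On $L_j$ with $j>k$, we have $\nabla h^k=e_1$. The integrand is at most $c/t_k'$, since $f$ is locally Lipschitz. By (3.8), these layers contribute $O(2^{-k})$.

This proves (3.3). Together, (3.2) and (3.3) give $(C_f)''_-(u,y;h)<(C_f)''_+(u,y;h)$. $\square$

We can now state the characterization. Let $\Lambda$ be the set of measurable $\lambda:\Omega\to\mathbb R_+$ with $\int_\Omega\lambda^2\,dx=1$.

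**Theorem 3.1.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be convex. Write $y=-\operatorname{div}\nabla f(\nabla u)$. The following conditions are equivalent:*

(i) *$f$ is second-order dominated;*

(ii) *the Mosco limit $C_f''(u,y;\cdot)$ exists for every $u\in W^{1,\infty}(\Omega)$ such that $\nabla u\in\mathcal A_f$ a.e.;*

(iii) *$f$ is continuously differentiable and, for every $u\in W^{1,\infty}(\Omega)$ such that $f$ is second-order regular at $\nabla u(x)$ for a.e. $x$, the Mosco limit exists and*
$$C_f''(u,y;h)=\int_\Omega f''(\nabla u;\nabla h)\,dx\quad\text{for all }h\in X. \tag{3.10}$$

*Under these conditions, for $u$ as in* (iii),
$$\partial^2C_f(u,y)=\operatorname{cl}\bigcup_{\lambda\in\Lambda}\big\{-\operatorname{div}z:\ z\in L^2,\ z(x)\in\lambda(x)\,\partial^2f(\nabla u(x))\text{ a.e.}\big\}, \tag{3.11}$$
*the closure being taken in $H^{-1}(\Omega)$.*

*Proof.* Clearly (iii) implies (ii), and Proposition 3.1 shows that (ii) implies (i).

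Assume (i). By Proposition 2.2, $f$ is continuously differentiable. Let $u$ be as in (iii). Lemma 3.1 gives $(C_f)''_-\ge Q$. For the opposite bound, take $h\in X$ with $Q(h)<\infty$, and let $h_t$ be given by Lemma 3.2.

Since $t|\nabla h_t|\le1$ and $\nabla u$ is bounded, the integrand of $\Delta_t(h_t)$ is at most $c/t^2$. Its integral over $\{h_t\ne h\}$ therefore tends to zero.

On $\{h_t=h\}$ one has $\nabla h_t=\nabla h$ a.e. There, (2.3) bounds the integrand by the integrable function $c[\,|\nabla h|^2+f''(\nabla u;\nabla h)\,]$. Second-order regularity and the reverse Fatou lemma give $\limsup_t\Delta_t(h_t)\le Q(h)$. This proves (iii).

Finally, (3.10) and [MS, Theorem 3.1] show that the convex set $-\operatorname{div}[\partial^2I_f(\nabla u,\nabla f(\nabla u))]$ has the same support function as $\partial^2C_f(u,y)$. The description of $\partial^2I_f$ in [MS, Theorem 3.2] gives (3.11). $\square$

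## 4. SMOOTH BASE POINTS AND ARBITRARY INTEGRANDS

We now ask which base points give formula (1.1) for every integrand. Throughout this section, $u$ is of class $C^\infty$ near $\overline\Omega$, its Hessian is invertible there, and $f$ is finite and convex. Since $\nabla u$ is a local diffeomorphism, $\nabla u\in\mathcal A_f$ a.e. Thus $\sigma=\nabla f(\nabla u)$ and $Q$ are defined.

Let $\mathbf A$ be the pullback of the Hessian measure $D^2f$. On an open set where $\nabla u$ is injective, it is given by
$$\int\phi\,d\mathbf A=\int\frac{\phi}{|\det\nabla^2u|}\circ(\nabla u)^{-1}\,dD^2f.$$
By Alberti's theorem [Al], the singular part of the derivative of a BV map has a density of rank one. Since $D^2f$ is symmetric and positive semidefinite,
$$\mathbf A=\nabla^2f(\nabla u)\,dx+(\nu\otimes\nu)\,\mu,$$
where $\mu$ is a finite singular measure and $|\nu|=1$. The field $\sigma$ has bounded variation, and $D\sigma=\mathbf A\,\nabla^2u$.

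**Lemma 4.1.** *For every $g\in C_c^\infty(\Omega)$,*
$$\lim_{t\to0^+}\Delta_t(g)=Q(g)+\int\langle\nu,\nabla g\rangle^2\,d\mu.$$

*Proof.* Put $u_r=u+rg$. Cover the support of $g$ by finitely many balls on which $\nabla u_r$ is a diffeomorphism for all small $r$. Let $\{\phi_i\}$ be a subordinate partition of unity. Using the local inverses, define
$$\Psi_r=\sum_i\frac{\phi_i\,\nabla g\otimes\nabla g}{|\det\nabla^2u_r|}\circ(\nabla u_r)^{-1}.$$
These continuous matrix functions are supported in a fixed compact set, and they depend continuously on $r$ in the uniform norm. For smooth $f$, Taylor's formula and a change of variables give
$$\Delta_t(g)=\int_0^12(1-\theta)\int\Psi_{\theta t}:dD^2f\ d\theta.$$
By mollification, the identity holds for every finite convex $f$. Let $t\to0^+$. $\square$

Whether the singular term survives relaxation is decided by divergence-free measures, as in [BBS]. We use the following result of De Philippis and Rindler.

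**Lemma 4.2** ([DR, Corollary 1.12]). *Let $T_1,\dots,T_n$ be finite $\mathbb R^n$-valued measures on $\mathbb R^n$ whose divergences are finite measures. Suppose that a positive Radon measure $\mu'$ is absolutely continuous with respect to each $|T_i|$, and that the vectors $dT_i/d|T_i|$ span $\mathbb R^n$ at $\mu'$-a.e. point. Then $\mu'$ is absolutely continuous with respect to Lebesgue measure.*

**Theorem 4.1.** *Let $u$ be of class $C^\infty$, with invertible Hessian, near $\overline\Omega$. The following conditions are equivalent:*

(i) *$\nabla^2u$ is positive definite or negative definite on $\Omega$;*

(ii) *for every finite convex $f$ and every Lipschitz $h\in X$,*
$$(C_f)''_-(u,y;h)=(C_f)''_+(u,y;h)=\int_\Omega\langle\nabla^2f(\nabla u)\nabla h,\nabla h\rangle\,dx.$$

*Proof.* Assume (i). Let $\mathcal H$ be the Hilbert space of vector fields $v$ with
$$\int_\Omega\langle(I+\nabla^2f(\nabla u))v,v\rangle\,dx<\infty.$$
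Let $V\subset\mathcal H\times L^2(\mu)$ be the closure of the pairs $(\nabla g,\langle\nu,\nabla g\rangle)$ with $g\in C_c^\infty(\Omega)$. We claim that $V$ contains $\{0\}\times L^2(\mu)$.

If $(v,w)$ is orthogonal to $V$, then the finite measure
$$T=(I+\nabla^2f(\nabla u))v\,dx+w\nu\,\mu$$
is divergence free in $\Omega$. So are the measures $(\partial_j\sigma_i)e_l-(\partial_l\sigma_i)e_j$. With $N=\nabla^2u\,\nu$, their densities with respect to $\mu$ are $\nu_i(N_je_l-N_le_j)$, and these vectors span $N^\perp$. By (i), $\nu\notin N^\perp$.

Suppose that $\mu(\{w\ne0\})>0$. Then, on some compact subset of $\Omega$ of positive $\mu$-measure, a fixed choice of $n$ of the above measures has linearly independent densities. Multiply them by a cutoff function. Lemma 4.2 then contradicts the singularity of $\mu$. Thus $w=0$, which proves the claim.

If $h\in X$ is Lipschitz, then $\nabla h$ is a bounded a.e. limit of gradients of test functions. The convergence holds in $\mathcal H$, since $\nabla^2f(\nabla u)$ is integrable. By the claim, $(\nabla h,0)\in V$. Hence there are $g_j\in C_c^\infty(\Omega)$ such that
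$$g_j\to h\text{ in }X,\qquad Q(g_j)\to Q(h),\qquad\int\langle\nu,\nabla g_j\rangle^2\,d\mu\to0.$$
Lemma 4.1 and the lower semicontinuity of $(C_f)''_+$ give $(C_f)''_+(u,y;h)\le Q(h)$. Lemma 3.1 completes the proof of (ii).

Now suppose that (i) fails. Since $\Omega$ is connected and the Hessian is invertible, $\nabla^2u(x_0)$ is indefinite at some $x_0\in\Omega$. Near $\xi_0=\nabla u(x_0)$, put $H=\nabla^2u\circ(\nabla u)^{-1}$. Choose $\nu_0\ne0$ with $\langle H(\xi_0)\nu_0,\nu_0\rangle=0$. Since $H(\xi_0)\nu_0\ne0$, the method of characteristics [Ev, Section 3.2] gives a smooth local solution of
$$\langle H\nabla\psi,\nabla\psi\rangle=0,\qquad\psi(\xi_0)=0,\qquad\nabla\psi(\xi_0)=\nu_0.$$
Extend $\psi$ from a neighbourhood of $\xi_0$ to a test function. Choose $c>0$ so that $c|\cdot|^2+\psi$ is convex, and set $f=c|\cdot|^2+\psi^+$. This is a maximum of two smooth convex functions.

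Put $\theta=\psi(\nabla u)$ and $b=\nabla\psi(\nabla u)$. Near $x_0$, one has $\nabla\theta=\nabla^2u\,b\ne0$ and $\langle b,\nabla\theta\rangle=0$. On $E_t=\{-t<\theta<0\}$, the tangent plane inequality for $c|\cdot|^2+\psi$ yields
$$\delta_t^2f(\nabla u;w)\ge\frac2t\,[\langle b,w\rangle-1].$$
Choose a cutoff $0\le\chi\le1$ supported near $x_0$, with $\chi(x_0)=1$. Choose $h\in C_c^\infty(\Omega)$ with $\langle b,\nabla h\rangle\ge2$ on the support of $\chi$.

Let $t_k\to0^+$ and $h_k\rightharpoonup h$. Since $b$ is tangent to the level sets of $\theta$,
$$\frac1{t_k}\int_{E_{t_k}}\chi\langle b,\nabla(h_k-h)\rangle\,dx=-\frac1{t_k}\int_{E_{t_k}}(h_k-h)\operatorname{div}(\chi b)\,dx.$$
This tends to zero by the trace argument of Lemma 3.4, with $\theta$ as last coordinate. Apply Lemma 3.1 outside $\{|\theta|<r\}\cap\operatorname{supp}\chi$, and let $r\to0^+$. We obtain
$$(C_f)''_-(u,y;h)\ge Q(h)+2\int_{\{\theta=0\}}\frac\chi{|\nabla\theta|}\,d\mathcal H^{n-1}>Q(h).$$
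Thus (ii) fails. $\square$

The additional term can occur at a polynomial minimizer with zero load.

**Example 4.1.** Let $\Omega=\,]-1,1[^2$, $f(\xi)=\frac12|\xi|^2+|\xi_1|$ and $u=x_1x_2$. Then $\sigma=(x_2+\operatorname{sgn}x_2,\ x_1)$ is divergence free, so $u$ minimizes $C_f$ for its boundary values. For $h\in C_c^\infty(\Omega)$, one has $Q(h)=\int|\nabla h|^2$, whereas
$$(C_f)''_\pm(u,0;h)=\int_\Omega|\nabla h|^2\,dx+2\int_{-1}^1|\partial_1h(x_1,0)|^2\,dx_1.$$
The upper bound is Lemma 4.1. For the lower bound, let $h_t\rightharpoonup h$ and substitute $x_2=ts$. The contribution of $|\xi_1|$ to $\Delta_t(h_t)$ becomes
$$4\iint\big[-|s|-\operatorname{sgn}(s)\,\partial_1h_t(x_1,ts)\big]^+dx_1\,ds.$$
For fixed $s$, the traces $h_t(\cdot,ts)$ converge to $h(\cdot,0)$ in $L^2$. Lower semicontinuity of the inner integral and Fatou's lemma give the stated line integral.

## 5. APPLICATIONS

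For a proper convex lower-semicontinuous $f$ with $f(0)<\infty$, let $S_f(g)$ be the solution of
$$\min_{u\in X}\ \tfrac12\int_\Omega|\nabla u|^2\,dx+C_f(u)-\langle g,u\rangle,\qquad g\in H^{-1}(\Omega).$$
If $u\in X$ and $\sigma\in\partial f(\nabla u)$ is square integrable, then $u=S_f(g)$ for $g=-\operatorname{div}(\nabla u+\sigma)$.

Let $u=S_f(g)$ and $y=g+\operatorname{div}\nabla u$. The quotient $[S_f(g+te)-S_f(g)]/t$ minimizes
$$h\mapsto\tfrac12\|\nabla h\|_{L^2}^2+\tfrac12\delta_t^2C_f(u,y;h)-\langle e,h\rangle.$$
These quotients converge strongly for every $e\in H^{-1}$ if and only if the Mosco limit $C_f''(u,y;\cdot)$ exists; see [Do] and [CW, Theorem 4.1]. In that case $S_f$ is *directionally differentiable* at $g$, and its derivative solves the limit problem.

### 5.1. Variational inequalities of the second kind

**Theorem 5.1.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be convex.*

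(a) *If $f$ is not second-order dominated, then $S_f$ fails to be directionally differentiable at some load which is the divergence of a bounded field. If, in addition, $f$ has at most quadratic growth, the loads at which directional differentiability fails are dense in $H^{-1}(\Omega)$.*

(b) *Suppose that $f$ is everywhere second-order regular and has a Lipschitz gradient outside some ball. Then $S_f$ is directionally differentiable on all of $H^{-1}(\Omega)$ if and only if $f$ is second-order dominated. In that case, with $u=S_f(g)$,*
$$S_f'(g;e)=\operatorname*{argmin}_{h\in X}\Big\{\tfrac12\int_\Omega\big[\,|\nabla h|^2+f''(\nabla u;\nabla h)\,\big]dx-\langle e,h\rangle\Big\}.$$

*Proof.* (a) The first assertion follows from Proposition 3.1.

Under quadratic growth, $I_f$ is continuous on $L^2$ and $\partial f$ has at most linear growth. Any load can therefore be written as $g=-\operatorname{div}(\nabla u+\sigma)$, with $u=S_f(g)$ and $\sigma\in\partial f(\nabla u)$ in $L^2$.

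Take concentric balls $B_r\subset B_{2r}\Subset\Omega$. Use a cutoff to replace $u$ on $B_r$ by its mean over $B_{2r}$. Then add a dilated copy of the function given by Proposition 3.1 for a ball. On $B_{2r}$, replace $\sigma$ by a measurable selection of the subdifferential at the new gradient. By Poincaré's inequality and linear growth, the resulting loads tend to $g$ as $r\to0^+$.

The functions $h$ and $h^k$ of Proposition 3.1 are supported in $B_r$, and the integrand of $\Delta_t$ is nonnegative. Hence (3.2) and (3.3) persist on $\Omega$.

(b) Necessity follows from (a). Suppose that $f$ is dominated. Then $f$ is continuously differentiable, and
$$|\nabla f(\xi)-\nabla f(\xi')|\le c(1+|\xi-\xi'|).$$
In particular, $C_f$ is Gâteaux differentiable on $X$.

The displayed inequality gives $\delta_t^2f(\xi;v)\le c'|v|^2$ when $t|v|\ge1$. The same bound holds when $t|v|\le1$ and $|\xi|$ is large, by the Lipschitz assumption. Thus (2.3) holds with a single constant for all $\xi$, $v$ and $t$.

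For every $u\in X$, dominated convergence now gives $\Delta_t(h)\to Q(h)$ whenever $Q(h)<\infty$. Together with Lemma 3.1, this proves (3.10) and the conclusion. $\square$

For instance, take $f=|\cdot|^q$ with $1\le q\le2$. The solution map is everywhere directionally differentiable exactly when $q>1$. The case $q=1$ is Mosolov's problem for the flow of a Bingham fluid in a pipe. Part (a) also applies to the continuously differentiable integrands of Example 2.1(b) and (c).

### 5.2. Gradient constraints and elastoplastic torsion

Let $f$ be the indicator function of a compact convex set $Z$. After the Riesz identification, $S_f$ is the metric projection onto
$$K_Z:=\{u\in X:\nabla u(x)\in Z\text{ a.e.}\}.$$
The choice $Z=B$ gives the elastoplastic torsion problem. Proposition 3.1 does not apply, since $f$ is not finite. Instead, we let the gradient alternate between two values inside each layer.

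**Theorem 5.2.** *Let $n\ge2$, and let $Z\subset\mathbb R^n$ be compact and convex, with $0\in\operatorname{int}Z$. Then the metric projection of $H^1_0(\Omega)$ onto $K_Z$ is not everywhere directionally differentiable. A load at which differentiability fails can be chosen as the divergence of a bounded field.*

*Proof.* Let $\xi^-,\xi^+\in Z$ be the endpoints of a diameter. Choose coordinates in which $\xi^\pm=m\pm ae_1$, with $a>0$. Then
$$\langle e_1,\xi^-\rangle\le\langle e_1,\eta\rangle\le\langle e_1,\xi^+\rangle\quad\text{for all }\eta\in Z. \tag{5.1}$$
Take $\xi\in\operatorname{int}Z$ with the same first coordinate as $m$. We may assume that $m-\xi=be_n$. Choose $\kappa$ so that $Z$ contains both $2\kappa B$ and $\xi+2\kappa B$.

Use the geometric setting of Section 3, with $O_k=I$, $\varepsilon_1$ small, and $\varepsilon_{k+1}=\varepsilon_k^2$. Let $z_k(x)=\operatorname{dist}(x_1,2\varepsilon_k\mathbb Z)$, so that $\partial_1z_k=\pm1$ a.e. Put
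$$\ell_k(x)=\Big(a-\frac{\varepsilon_k}4\Big)z_k(x)-\frac{\varepsilon_k}4x_1+b(x_n-a_k),\qquad u=u_0+\sum_{k\ge1}[\ell_k]_{P_k}.$$
Let $E_k^\pm$ be the part of $P_k$ where $[\ell_k]_{P_k}=\ell_k$ and $\partial_1z_k=\pm1$. Almost everywhere,
$$\nabla u=\xi^+-\tfrac12\varepsilon_ke_1\ \text{ on }E_k^+,\qquad\nabla u=\xi^-\ \text{ on }E_k^-.$$
Elsewhere, $\nabla u+\kappa B\subset Z$. Thus $u\in K_Z$. Since $|\ell_k|\le c\varepsilon_k$ on $L_k$, the layer $L_k$ lies in $E_k^+\cup E_k^-$ up to a null set.

Set $\sigma=-e_1$ on $\bigcup_k(L_k\cap E_k^-)$, and $\sigma=0$ elsewhere. By (5.1), $\sigma\in\partial f(\nabla u)$.

We check (3.1) for $t_k=\varepsilon_k$. It suffices to consider $w$ with $\nabla u+t_kw\in Z$. On $L_k\cap E_k^+$, (5.1) gives $2\langle e_1,w\rangle-1\le0$. On $L_k\cap E_k^-$, the quotient equals $2\langle e_1,w\rangle/\varepsilon_k$. So (3.1) holds in both cases.

Now define
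$$h=h_0+\sum_{j\ge1}\chi_jz_j,\qquad h^k=h_0+\sum_{j\le k}\chi_jz_j-\sum_{j>k}\chi_jz_j.$$
The functions $\chi_jz_j$ are uniformly Lipschitz and have disjoint supports. Hence the $h^k$ are uniformly Lipschitz and converge to $h$ in $X$. The trace of $h$ on $\Sigma\times\{0\}$ is $x_1$, so Lemma 3.4 gives
$$(C_f)''_+(u,y;h)\ge2^{n-1}.$$

On the other hand, let $t_k'=\varepsilon_k/4$.

- For $j\le k$, the gradient of $h^k$ is $2e_1$ on $E_j^+$ and $0$ on $E_j^-$.
- For $j>k$, it is $0$ on $E_j^+$ and $2e_1$ on $E_j^-$.

In each case, $\nabla u+t_k'\nabla h^k$ lies on the segment $[\xi^-,\xi^+]$. Outside these sets it lies in $Z$ once $k$ is large. Only the sets $L_j\cap E_j^-$ with $j>k$ therefore contribute to the quotient, and
$$\Delta_{t_k'}(h^k)\le\frac4{t_k'}\sum_{j>k}|L_j|=O(\varepsilon_k).$$
Thus $(C_f)''_-(u,y;h)=0$, and the Mosco limit does not exist. $\square$

Recall that a closed convex set $K$ is *polyhedric* if, for each $u\in K$ and each normal $y$ at $u$, the cone $\mathbb R_+(K-u)\cap y^\perp$ is dense in $T_K(u)\cap y^\perp$. The projection onto such a set is everywhere directionally differentiable [Mi, Ha].

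**Corollary 5.1.** *Under the assumptions of Theorem 5.2, the set $K_Z$ is not polyhedric in $H^1_0(\Omega)$, even when $Z$ is a polytope.*

## 6. CONCLUSIONS

For scalar problems in at least two variables, with variations in $H^1_0$, we have obtained three results.

(a) A finite convex integrand passes its twice differentiability to $C_f$ at all Lipschitz base points exactly when it is second-order dominated. The formulas of [MS] then hold (Theorem 3.1).

(b) At a smooth base point with invertible Hessian, formula (1.1) holds for all finite convex integrands and all Lipschitz directions exactly when the Hessian is definite (Theorem 4.1).

(c) The everywhere directional differentiability known for the obstacle problem fails on $H^{-1}$ for every nondifferentiable finite convex integrand. It also fails for every compact convex gradient constraint containing the origin in its interior (Theorems 5.1 and 5.2).

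Some questions are not settled here. The loads constructed in Section 5 are rough, and we make no claim about loads in $L^2$ or in smoother classes. Theorem 3.1(iii) assumes second-order regularity, which is stronger than existence of the pointwise epi-derivative. Theorem 4.1 says nothing about directions with unbounded gradient. Finally, the choice of the layer normal in Proposition 3.1 uses the fact that $u$ is scalar, so we do not obtain a characterization for systems.
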